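# THE MINIMAX RATE OF COMPRESSIVE SPECTRAL ESTIMATION FOR UNDERSPREAD GAUSSIAN PROCESSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to universal constant factors, how accurately the Wigner-Ville spectrum (WVS) of a Gaussian process can be estimated from $M$ nonadaptive, possibly randomized linear measurements of one realization. The expected ambiguity function is assumed to vanish outside a known rectangle of area $s\le1$, and the effective time-frequency support of the process has area at most $S$. The WVS is estimated on a region of area $N$, where $C_0/s\le S\le N$ for a universal constant $C_0$. The minimax normalized mean square error is shown to be of order $\min\{1,\ s+(sS/M)\ln(eN/S)\}$. It is attained by a multilevel estimator that recovers local energies without recovering the Gabor coefficients. The lower bound holds for all measurement functions and all estimators.

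***Index Terms*—** Nonstationary spectral estimation, Wigner-Ville spectrum, underspread processes, compressed sensing, linear sketching, minimax lower bound

## 1. INTRODUCTION

Compressed sensing (CS) usually aims at recovering a signal. In spectral estimation only second-order statistics are wanted, and these may require fewer measurements. Jung, Tauböck, and Hlawatsch [1] introduced a compressive estimator of a time-varying spectrum and bounded its mean square error (MSE). Here, we find the order of the smallest MSE achievable with a given number of linear measurements.

Throughout, $X(t)$ is a zero-mean, circularly symmetric complex Gaussian process with autocorrelation $r_X(t_1,t_2)$ and mean energy $\bar E_X\in(0,\infty)$. Its Wigner-Ville spectrum (WVS) and expected ambiguity function (EAF) are

$$\overline W_X(t,f)\triangleq\int_\tau r_X\Big(t+\frac\tau2,t-\frac\tau2\Big)e^{-j2\pi f\tau}d\tau,\qquad \bar A_X(\tau,\nu)\triangleq\int_t r_X\Big(t+\frac\tau2,t-\frac\tau2\Big)e^{-j2\pi\nu t}dt .$$

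As in [1], the process is *underspread* [2]: its EAF vanishes outside a known rectangle $\mathcal S=[-\tau_{\max},\tau_{\max}]\times[-\nu_{\max},\nu_{\max}]$, of area $s\le1$. We measure time-frequency (TF) sparsity by the *effective support area*

$$S_X\triangleq\frac{\bar E_X^2}{\|r_X\|_2^2}=\frac{\bar E_X^2}{\|\overline W_X\|_2^2}. \tag{1}$$

Since $|\bar A_X|\le\bar E_X$ and $\|\bar A_X\|_2=\|r_X\|_2$, we always have $S_X\ge1/s$.

Without compression, a normalized MSE (NMSE) of order $s$ is achievable [3]. The estimator of [1] recovers $S$ significant Gabor coefficients out of $N$ by basis pursuit, from $M\gtrsim S(\ln N)^4$ measurements. Its MSE bound multiplies the spectral tail by factors $(N-S)/S$ and $(N-S)^2/S^2$. Newer CS results reduce the number of measurements to order $S\ln(2S)\ln(2eN/S)$ for subsampled Fourier matrices [4] and to order $S\ln(eN/S)$ for randomized recovery [5]. These results still concern the coefficient vector. The journal paper [6] uses a different measurement model, namely, samples of the ambiguity function, which are quadratic in the signal.

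Second-order information is known to survive stronger compression than the signal itself. This has been studied for the identifiability of structured covariances [7] and for support recovery from several samples [8]. The closest techniques are sketches that find the blocks of a vector with the largest energies [9–11]. To our knowledge, none of these works gives the optimal MSE for the present problem.

Our main result concerns processes with $S_X\le S$ and estimation on a TF region of area $N$. For $C_0/s\le S\le N$, with $C_0$ a universal constant, the minimax NMSE of nonadaptive randomized linear measurement schemes is of order

$$\min\Big\{1,\ s+\frac{sS}{M}\ln\frac{eN}{S}\Big\}. \tag{2}$$

Section 2 defines the error criterion and an unbiased basic estimator. Section 3 constructs the compressive estimator, and Section 4 bounds its MSE and compares the bound with that of [1]. The matching lower bound is proved in Section 5. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal positive constants only.

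## 2. UNBIASED WVS ESTIMATION FROM GABOR COEFFICIENTS

### 2.1. Error Criterion

Let $T=1/(2\nu_{\max})$ and $F=1/(2\tau_{\max})$. A unitary dilation of the time axis preserves $s$, $S_X$, and all $L^2$ errors. We may therefore assume that $T=F=a\triangleq s^{-1/2}\ge1$. The ordinary 2-D Fourier transform $\mathcal F\overline W_X$ is then supported in $\mathcal S=[-\frac1{2a},\frac1{2a}]^2$. We write $\zeta=(t,f)$.

The region of interest $\mathcal R$ consists of $n=KL$ cells with centers $(kT,lF)$, $1\le k\le K$, $1\le l\le L$. We denote the centers by $\zeta_1,\dots,\zeta_n$. The area of $\mathcal R$ is $N=n/s$. With $\psi(t,f)\triangleq\operatorname{sinc}(t/a)\operatorname{sinc}(f/a)$ and $\operatorname{sinc}(x)\triangleq\sin(\pi x)/(\pi x)$, the part of the WVS that belongs to $\mathcal R$ is

$$\overline W_{X,\mathcal R}(\zeta)\triangleq\sum_{p=1}^n\overline W_X(\zeta_p)\,\psi(\zeta-\zeta_p). \tag{3}$$

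The functions $\psi(\cdot-\zeta_p)$ are orthogonal with squared norm $1/s$. The MSE of an estimator $\widehat W$ is defined as $\mathrm E\{\|\widehat W-\overline W_{X,\mathcal R}\|_2^2\}$, and the NMSE is the MSE divided by $\|r_X\|_2^2$. The expectation is over $X$ and over any randomness in the measurement scheme.

Our estimators lie in the span of the $\psi(\cdot-\zeta_p)$. Their error with respect to the whole WVS is thus the MSE plus $\|\overline W_X-\overline W_{X,\mathcal R}\|_2^2$. This truncation term does not depend on the measurements. It is neglected in [1], where the process is taken to be confined to the region.

### 2.2. Definition of the Basic Estimator

Let $g(t)=2^{1/4}e^{-\pi t^2}$ and $g_\zeta(t')=g(t'-t)e^{j2\pi ft'}$. We use the following standard facts [12]. First, $\int|\langle x,g_\zeta\rangle|^2d\zeta=\|x\|_2^2$. Second, the Wigner distribution $W_g$ of $g$ has Fourier transform $G(\xi)=e^{-\pi|\xi|^2/2}$, and

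$$P(\zeta)\triangleq\mathrm E\{|\langle X,g_\zeta\rangle|^2\}=(\overline W_X*W_g)(\zeta).$$

Third,

$$|\langle x,g_\zeta\rangle|^2\le2\int_{|\zeta'-\zeta|\le1}|\langle x,g_{\zeta'}\rangle|^2d\zeta'. \tag{4}$$

To verify (4), shift $\zeta$ to the origin. The integrand then equals $|E(\zeta')|^2e^{-\pi|\zeta'|^2}$ with $E$ entire in $t'-jf'$. By subharmonicity, the integral is at least $(1-e^{-\pi})|E(0)|^2$.

We use the Gabor coefficients $c_\lambda\triangleq\langle x,g_\lambda\rangle$ of the realization $x$ on the lattice $\Lambda=\frac12\mathbb Z^2$. Summing (4) gives the Bessel bound $\sum_\lambda|c_\lambda|^2\lesssim\|x\|_2^2$.

The smoothing caused by the window can be undone on $\mathcal S$, as is customary for underspread operators [13]. Fix a smooth, real, even function $\chi$ that equals $1$ on $[-\frac12,\frac12]^2$ and vanishes outside $[-1,1]^2$. Define the real function $\kappa$ by

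$$\mathcal F\kappa(\xi)=\frac{\chi(a\xi)}{4\,G(\xi)},$$

and put $\kappa_{p\lambda}\triangleq\kappa(\zeta_p-\lambda)$. The derivatives of $\chi(\xi)e^{\pi s|\xi|^2/2}$ of each fixed order are bounded uniformly in $s\le1$. Hence $|\kappa(\zeta)|\lesssim s(1+|\zeta|/a)^{-3}$, and

$$|\kappa_{p\lambda}|\lesssim s,\qquad\sum_\lambda|\kappa_{p\lambda}|\lesssim1,\qquad\sum_p|\kappa_{p\lambda}|\lesssim s. \tag{5}$$

By Poisson summation, $\sum_\lambda P(\lambda)\kappa(\zeta-\lambda)$ has Fourier transform $4\,\mathcal F\kappa(\xi)\sum_{\xi'\in2\mathbb Z^2}\mathcal FP(\xi-\xi')$. Only the term $\xi'=0$ meets the support of $\mathcal F\kappa$. Therefore,

$$\overline W_X(\zeta)=\sum_\lambda P(\lambda)\,\kappa(\zeta-\lambda). \tag{6}$$

It follows that the *basic estimator*

$$\widehat W_X(\zeta)\triangleq\sum_{p=1}^n\Big(\sum_\lambda\kappa_{p\lambda}|c_\lambda|^2\Big)\psi(\zeta-\zeta_p) \tag{7}$$

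is exactly unbiased for $\overline W_{X,\mathcal R}$.

## 3. COMPRESSIVE WVS ESTIMATION

Split $\kappa_{p\lambda}=\kappa^+_{p\lambda}-\kappa^-_{p\lambda}$ into its positive and negative parts, and define the *cell energies*

$$u_p^\pm\triangleq\sum_\lambda\kappa^\pm_{p\lambda}|c_\lambda|^2\ge0. \tag{8}$$

The basic estimator depends on $x$ only through $\mathbf u^+-\mathbf u^-$. We estimate the two vectors $\mathbf u^\pm$ separately, by the same procedure, and omit the sign where possible.

The procedure combines hashing into buckets [14], its block version [9–11], geometrically spaced levels [15], and a log-cosine statistic [16]. What is needed here, beyond finding the strong cells, is an estimate of every cell energy at an accuracy matched to its size.

### 3.1. Choice of the Measurement Functions

To *measure a set* $\mathcal I\subseteq\{1,\dots,n\}$, draw fresh i.i.d. variables $\gamma_\lambda\sim\mathcal{CN}(0,1)$ and compute $z=\langle x,w\rangle$ with

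$$w\triangleq\sum_\lambda\gamma_\lambda^*\Big(\sum_{p\in\mathcal I}\kappa^\pm_{p\lambda}\Big)^{1/2}g_\lambda. \tag{9}$$

By (5) and the Bessel bound, $w\in L^2$ almost surely. Given $x$ and the measured sets, the measurements are independent, with

$$z\sim\mathcal{CN}\Big(0,\sum_{p\in\mathcal I}u_p\Big). \tag{10}$$

A *table of size* $B$ assigns the $n$ cells independently and uniformly to buckets indexed by $\mathbb Z/B\mathbb Z$, and measures each bucket once. For a given cell $p$, we write $z'$ for the measurement of its bucket and $z''$ for that of the next bucket.

Fix a nominal area $S\in[1/s,N]$, and set

$$Q\triangleq sS\in[1,n],\qquad\ell\triangleq\ln\frac{eN}S=\ln\frac{en}Q .$$

For a real parameter $m\ge Q$, define

$$B_i\triangleq2^i\lceil2Q\rceil,\qquad J_i\triangleq\Big\lceil\frac m{B_i}+2C_2\ln\frac{3en}{B_i}\Big\rceil,\qquad i=0,\dots,I. \tag{11}$$

Here, $C_2\triangleq128e^8$, and $I$ is the smallest nonnegative integer with $B_I\ge\min\{m,n\}$. Note that $B_0\le3Q$ and $B_I\le3\min\{m,n\}$. The scheme has three independent parts:

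- $\lceil m\rceil$ *calibration measurements* of the full set $\{1,\dots,n\}$;
- for each *level* $i$, a collection of $J_i$ independent tables of size $B_i$;
- a further $J_0$ independent *auxiliary tables* of size $B_0$.

We have $I+1\lesssim\ell$, $\ln(3en/B_i)\le2\ell$, and $\sum_iB_i\le6m$. The number of measurements for both signs together is thus at most $C_1\ell m$, with $C_1$ universal. Given a budget $M\ge C_1Q\ell$, we take $m=M/(C_1\ell)$. All measurement functions are chosen before the signal is observed.

### 3.2. Definition of the Compressive Estimator

**Calibration.** Let $\hat U$ be the average of $|z|^2$ over the calibration measurements. If $\hat U=0$, output $\hat{\mathbf u}=\mathbf 0$. Otherwise, put $\beta_i\triangleq B_i/(4\hat U)$.

**Level statistics.** For cell $p$ and level $i$, let $\hat\alpha'$ and $\hat\alpha''$ be the averages of $\cos(2\sqrt{\beta_i}\,\Re z')$ and $\cos(2\sqrt{\beta_i}\,\Re z'')$ over the $J_i$ tables. Define

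$$\hat v_{ip}\triangleq-\ln\operatorname{clip}\Big(\frac{\hat\alpha'}{\max\{\hat\alpha'',1/2\}}\Big)\in[0,4], \tag{12}$$

where $\operatorname{clip}$ is the projection onto $[e^{-4},1]$. This is an estimate of $\min\{\beta_iu_p,4\}$.

**Level selection.** Level $i$ *accepts* $p$ if $\hat v_{ip}\ge1$. If $B_I\ge n$, level $I$ is called *automatic* and accepts every cell. Let $i(p)$ be the first level that accepts $p$. We form a preliminary estimate $\tilde u_p$ as follows:

- if $i(p)=0$, then $\tilde u_p$ is the average of $|z'|^2-|z''|^2$ over the auxiliary tables;
- if $i(p)=i\ge1$, then $\tilde u_p=\hat v_{ip}/\beta_i$;
- if no level accepts $p$, then $\tilde u_p=0$.

Finally, $\hat{\mathbf u}$ is the Euclidean projection of $\tilde{\mathbf u}$ onto the centered ball of radius $2\hat U$. The *compressive estimator* is

$$\widehat W_{X,\mathrm{CS}}(\zeta)\triangleq\sum_{p=1}^n(\hat u_p^+-\hat u_p^-)\,\psi(\zeta-\zeta_p). \tag{13}$$

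No optimization problem has to be solved.

## 4. PERFORMANCE ANALYSIS

**MSE of the compressive estimator.** Let $\varepsilon$ and $\varepsilon_{\mathrm{CS}}$ be the MSEs of (7) and (13), and let $\Delta\varepsilon\triangleq\mathrm E\{\|\widehat W_{X,\mathrm{CS}}-\widehat W_X\|_2^2\}$.

**Theorem 1.** *Let $X$ be a Gaussian process as in Section 1, with EAF supported in $\mathcal S$ and $s\le1$. Let $1/s\le S\le N$ and $M\ge C_1sS\ln(eN/S)$. Then (13) uses at most $M$ linear measurements, and*

$$\varepsilon\lesssim s\|r_X\|_2^2,\qquad\Delta\varepsilon\lesssim\frac{s\ln(eN/S)}M\big(S\|r_X\|_2^2+\bar E_X^2\big). \tag{14}$$

*Consequently,*

$$\frac{\varepsilon_{\mathrm{CS}}}{\|r_X\|_2^2}\lesssim s+\frac{s\,(S+S_X)}M\ln\frac{eN}S. \tag{15}$$

No relation between $S$ and $S_X$ is assumed. Since $\varepsilon_{\mathrm{CS}}\le(\sqrt\varepsilon+\sqrt{\Delta\varepsilon})^2$, it suffices to prove the two bounds in (14).

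**MSE of the basic estimator.** Let $\Gamma_{\lambda\lambda'}\triangleq\mathrm E\{c_\lambda c_{\lambda'}^*\}$. The Bessel bound, applied on both sides of the correlation operator, gives

$$\sum_{\lambda,\lambda'}|\Gamma_{\lambda\lambda'}|^2\lesssim\|r_X\|_2^2. \tag{16}$$

By Isserlis' formula, $\operatorname{cov}\{|c_\lambda|^2,|c_{\lambda'}|^2\}=|\Gamma_{\lambda\lambda'}|^2$. By (5), $\sum_p|\kappa_{p\lambda}\kappa_{p\lambda'}|\lesssim s^2$. Since (7) is unbiased,

$$\varepsilon=\frac1s\sum_{\lambda,\lambda'}|\Gamma_{\lambda\lambda'}|^2\sum_p\kappa_{p\lambda}\kappa_{p\lambda'}\lesssim s\|r_X\|_2^2 .$$

**Excess MSE due to compression.** The main step is a bound for a fixed realization.

**Lemma 1.** *For every fixed $\mathbf u\in[0,\infty)^n$, with measurements distributed as in (10),*

$$\mathrm E\{\|\hat{\mathbf u}-\mathbf u\|_2^2\}\lesssim\frac{Q\|\mathbf u\|_2^2+\|\mathbf u\|_1^2}m. \tag{17}$$

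*Proof.* Put $U=\|\mathbf u\|_1$. The case $U=0$ is trivial, so let $U>0$.

We have $\mathrm E\{(\hat U-U)^2\}=U^2/\lceil m\rceil$. On the event $|\hat U-U|>U/2$,

$$\|\hat{\mathbf u}-\mathbf u\|_2\le2\hat U+U\le8|\hat U-U| .$$

This event contributes at most $64U^2/m$. We now condition on a value of $\hat U$ with $|\hat U-U|\le U/2$. The ball of radius $2\hat U$ then contains $\mathbf u$, so it suffices to bound the error of $\tilde{\mathbf u}$. Moreover,

$$\frac{B_i}{6U}\le\beta_i\le\frac{B_i}{2U}. \tag{18}$$

Write $v_{ip}\triangleq\beta_iu_p$, so that $v_{i+1,p}=2v_{ip}$.

*Accuracy of one level.* If $z\sim\mathcal{CN}(0,V)$, then $\mathrm E\{\cos(2\sqrt\beta\,\Re z)\}=e^{-\beta V}$. Each cell other than $p$ falls into a given bucket independently with probability $1/B_i$. The means of $\hat\alpha''$ and $\hat\alpha'$ are therefore

$$\alpha''=\prod_{p'\ne p}\Big(1-\frac{1-e^{-v_{ip'}}}{B_i}\Big)\ge1-\frac{\beta_iU}{B_i}\ge\frac12,\qquad\alpha'=e^{-v_{ip}}\alpha'' .$$

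The interference from the other cells thus cancels in the ratio $\alpha'/\alpha''$. The map $-\ln\circ\operatorname{clip}$ is $e^4$-Lipschitz, and so

$$\big|\hat v_{ip}-\min\{v_{ip},4\}\big|\le2e^4\big(|\hat\alpha'-\alpha'|+|\hat\alpha''-\alpha''|\big).$$

Each of $\hat\alpha'$ and $\hat\alpha''$ is an average of $J_i$ independent variables in $[-1,1]$. Their variances are at most $1/J_i$, which gives

$$\mathrm E\big\{(\hat v_{ip}-\min\{v_{ip},4\})^2\big\}\lesssim\frac1{J_i}\le\frac{B_i}m. \tag{19}$$

Hoeffding's inequality and (11) give

$$\mathrm P\Big\{\big|\hat v_{ip}-\min\{v_{ip},4\}\big|\ge\frac12\Big\}\le4e^{-J_i/C_2}\lesssim\min\Big\{1,\frac{B_i}m\Big\}\Big(\frac{B_i}n\Big)^2. \tag{20}$$

We split $\sum_p\mathrm E\{(\tilde u_p-u_p)^2\}$ according to three cases.

*Case 1: $i(p)=0$.* The estimate from the auxiliary tables is independent of this event. It is unbiased, because the other cells contribute the same mean energy to both buckets. That energy has second moment at most $\|\mathbf u\|_2^2/B_0+U^2/B_0^2$. Since $\mathrm E\{|z|^4\}=2V^2$ for $z\sim\mathcal{CN}(0,V)$, the variance of the estimate is

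$$\lesssim\frac{B_0}m\Big(u_p^2+\frac{\|\mathbf u\|_2^2}{B_0}+\frac{U^2}{B_0^2}\Big).$$

The expected number of cells accepted by level 0 is $\lesssim B_0$. This is clear if level 0 is automatic. Otherwise, at most $2\beta_0U\le B_0$ cells have $v_{0p}\ge1/2$, and by (20) the remaining cells add $\lesssim B_0^2/n\le3B_0$ to the expected number. Case 1 thus contributes $\lesssim(Q\|\mathbf u\|_2^2+U^2)/m$.

*Case 2: $i(p)=i\ge1$ and $v_{ip}\le4$.* The error is $(\hat v_{ip}-v_{ip})/\beta_i$. By (18) and (19), each pair $(i,p)$ contributes $\lesssim U^2/(mB_i)$. We distinguish three kinds of pairs.

- For an automatic level, $B_i\ge n$. The sum over all $p$ is $\lesssim U^2/m$.
- If $1/2\le v_{ip}\le4$, then $U/B_i\le u_p$ by (18). Each $p$ has at most four such levels, so these pairs contribute $\lesssim\sum_pUu_p/m=U^2/m$.
- If $v_{ip}<1/2$ and the level is not automatic, acceptance implies the event in (20). The squared error is at most $16/\beta_i^2$, so the pair contributes $\lesssim U^2B_i/(mn^2)$. Since $\sum_iB_i\le6n$, the total is $\lesssim U^2/m$.

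*Case 3: either $i(p)\ge1$ and $v_{i(p),p}>4$, or no level accepts $p$.* Here $0\le\tilde u_p\le u_p$, so the squared error is at most $u_p^2$.

Suppose first that no level accepts $p$ and $v_{Ip}<2$. Level $I$ is then not automatic, and hence $B_I\ge m$. By (18), $u_p^2\le12Uu_p/m$.

In all remaining situations, there is a first level $i^*$ with $v_{i^*p}\ge2$, and this level has not accepted $p$. The index $i^*$ is deterministic under our conditioning. By (20), the rejection has probability $\lesssim B_{i^*}/m$. If $i^*=0$, the contribution of $p$ is $\lesssim Qu_p^2/m$. If $i^*\ge1$, then $v_{i^*p}<4$, so $B_{i^*}<24U/u_p$ and the contribution is $\lesssim Uu_p/m$.

Summing over $p$ completes the proof. $\square$

We now average over the realization. By (5) and the Cauchy–Schwarz inequality,

$$\|\mathbf u^\pm\|_1\lesssim s\|x\|_2^2,\qquad\|\mathbf u^\pm\|_2^2\lesssim s\sum_\lambda|c_\lambda|^4 .$$

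Gaussianity gives $\mathrm E\{\|X\|_2^4\}=\bar E_X^2+\|r_X\|_2^2\le2\bar E_X^2$ and $\mathrm E\{|c_\lambda|^4\}=2\Gamma_{\lambda\lambda}^2$. With (16) and Lemma 1, we obtain

$$\Delta\varepsilon\le\frac2s\sum_\pm\mathrm E\{\|\hat{\mathbf u}^\pm-\mathbf u^\pm\|_2^2\}\lesssim\frac{Qs\|r_X\|_2^2+s^2\bar E_X^2}{sm}.$$

Inserting $Q=sS$ and $m=M/(C_1\ell)$ gives (14). Theorem 1 is proved. $\square$

**Comparison with the bound of [1].** Consider any nonaliasing grid with constants $T'\le T$ and $F'\le F$. The sparsity profile $\sigma_X(S')$ of [1] is $1/\bar E_X$ times the modulus of the sum of all WVS samples except the $S'$ largest in modulus. Thus, $\theta_X\triangleq T'F'\sigma_X(S')$ is the fraction of the energy outside these $S'$ samples.

By (6), $\overline W_X$ is integrable. The Poisson and Parseval formulas show that its samples sum to $\bar E_X/(T'F')$ and that their squares sum to $\|r_X\|_2^2/(T'F')$. With $S=T'F'S'$, the Cauchy–Schwarz inequality gives $\bar E_X\le\sqrt S\,\|r_X\|_2+\theta_X\bar E_X$. If $S$ and $M$ satisfy the conditions of Theorem 1, then

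$$\Delta\varepsilon\lesssim\frac{s\ln(eN/S)}M\big(S\|r_X\|_2^2+\theta_X^2\bar E_X^2\big). \tag{21}$$

In particular, $\theta_X\le1/2$ already implies $S_X\le4S$. Half of the energy may therefore lie outside the significant samples without changing the order of (15).

By contrast, the bound in [1, Eq. (17)] contains a term of order $\frac{N-S}S\sigma_X(S')\bar E_X^2$. For $T'F'\asymp1$ and $S_X\asymp S\le N/2$, this term alone is of order $N\theta_X\|r_X\|_2^2$. That bound is then informative only when $\theta_X\lesssim1/N$.

The grid undersampling in [1] already suggests that a factor $s$ can be saved in $M$ for exactly sparse coefficients. Theorem 1 establishes this saving with a constant fraction of the energy in the tail. The two guarantees differ in one respect: ours averages over the random measurement functions, whereas [1] fixes a matrix with the restricted isometry property.

## 5. MINIMAX LOWER BOUND

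A *scheme* consists of random functions $w_1,\dots,w_M\in L^2$, independent of $X$, and an estimator based on these functions and on $z_i=\langle x,w_i\rangle$. The estimator may be randomized and may depend on $\mathcal S$, $\mathcal R$, and $S$. Let $\varepsilon^*(M,S)$ be the infimum, over all schemes, of the largest NMSE among the processes of Section 1 with $S_X\le S$.

**Theorem 2.** *There is a universal constant $C_0$ such that, for $s\le1$, $C_0/s\le S\le N$, and $M\ge1$,*

$$\varepsilon^*(M,S)\asymp\min\Big\{1,\ s+\frac{sS}M\ln\frac{eN}S\Big\}.$$

**Corollary.** *Under these conditions on $s$, $S$, and $N$, there is a universal constant $C_3$ such that, for $C_3s\le\delta\le1/C_3$, the smallest $M$ with $\varepsilon^*(M,S)\le\delta$ is of order $(sS/\delta)\ln(eN/S)$.*

The corollary is immediate from the theorem. The upper bound in Theorem 2 follows from Theorem 1 if $M\ge C_1sS\ell$, and from the estimator $\widehat W=0$ otherwise. For the lower bound, fix a scheme. We show separately that its worst-case NMSE is $\gtrsim s$ and $\gtrsim\min\{1,sS\ell/M\}$.

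### 5.1. Test Processes

Let $\vartheta\ge0$ be an integrable function with $\mathcal F\vartheta$ supported in $\mathcal S$. The Gaussian process with *symbol* $\vartheta$ has the correlation operator $\int\vartheta(\zeta)\langle\cdot,g_\zeta\rangle g_\zeta\,d\zeta$. Its WVS is $\vartheta*W_g$, so its EAF is supported in $\mathcal S$. Since $e^{-\pi/4}\le G\le1$ on $\mathcal S$, it satisfies

$$\bar E_X=\|\vartheta\|_1,\qquad\|r_X\|_2\asymp\|\vartheta\|_2 .$$

At least $n/16$ of the centers $(kT,lF)$ have $k\equiv l\equiv1\pmod4$. Select $n'\ge n/32$ of them, with $n'$ a power of two, and relabel them $\zeta_1,\dots,\zeta_{n'}$. Define

$$h(t,f)\triangleq\operatorname{sinc}^4\Big(\frac t{4a}\Big)\operatorname{sinc}^4\Big(\frac f{4a}\Big),\qquad h_p\triangleq h(\cdot-\zeta_p).$$

The transform $\mathcal Fh$ is supported in $\mathcal S$ and satisfies $0\le\mathcal Fh\le\|h\|_1\le8a^2$. Also, $h(\zeta_p-\zeta_{p'})=\delta_{pp'}$. For $\boldsymbol\theta\in\mathbb R^{n'}$, this means that

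$$\int\mathcal Fh(\xi)\Big|\sum_p\theta_pe^{-j2\pi\xi\cdot\zeta_p}\Big|^2d\xi=\|\boldsymbol\theta\|_2^2. \tag{22}$$

Inserting the factor $G$ into this integral shows that the symmetric matrix $\mathbf H$ with entries $(h*W_g)(\zeta_p-\zeta_{p'})$ has its eigenvalues in $[e^{-\pi/4},1]$.

Consider symbols $\vartheta_0+\sum_p\theta_ph_p$ with $\vartheta_0$ known and $\theta_p\ge0$. The WVS samples at $\zeta_1,\dots,\zeta_{n'}$ equal a known vector plus $\mathbf H\boldsymbol\theta$. Given an estimator $\widehat W$, take the real parts of its coefficients with respect to the $\psi(\cdot-\zeta_p)$, subtract the known vector, and apply $\mathbf H^{-1}$. This yields an estimator $\hat{\boldsymbol\theta}$ with

$$\|\widehat W-\overline W_{X,\mathcal R}\|_2^2\gtrsim a^2\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2. \tag{23}$$

For $\vartheta_0=0$, we also have

$$\bar E_X\lesssim a^2\|\boldsymbol\theta\|_1,\qquad\|r_X\|_2^2\asymp a^2\|\boldsymbol\theta\|_2^2. \tag{24}$$

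The upper bound on $\|r_X\|_2^2$ follows from (22) and $\mathcal Fh\le8a^2$. The lower bound follows from the sampling theorem and the eigenvalue bound for $\mathbf H$.

We denote by $\mathbf A_p$ the covariance matrix of $\mathbf z=(z_1,\dots,z_M)^T$ under the symbol $h_p$, given the $w_i$. Two standard facts will be used (see [17] for the testing arguments).

**(F1)** Let $\boldsymbol\Sigma\succ\mathbf0$ and $\mathbf B\succeq\mathbf0$, and let $\eta_k$ be the eigenvalues of $\mathbf B^{1/2}\boldsymbol\Sigma^{-1}\mathbf B^{1/2}$. The Kullback–Leibler (KL) divergence of $\mathcal{CN}(\mathbf0,\boldsymbol\Sigma+\mathbf B)$ from $\mathcal{CN}(\mathbf0,\boldsymbol\Sigma)$ is $\sum_k(\eta_k-\ln(1+\eta_k))\le\frac12\sum_k\eta_k^2$.

**(F2)** Let a scalar take two equiprobable values at distance $d$, independently of some side information. Suppose that the KL divergence between the two conditional laws of the data, averaged over the side information, is at most $1/4$. Then every estimator of the scalar has MSE at least $d^2/16$. Indeed, the mean total variation distance is below $1/2$ by Pinsker's and Jensen's inequalities. Every test therefore errs with probability at least $1/4$.

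### 5.2. The Error Floor

Let $\varphi(y)\triangleq\operatorname{sinc}^2(y/2)+\operatorname{sinc}^2((y-1)/2)$. This function is bandlimited to $[-\frac12,\frac12]$, and

$$\varphi(y)=\frac4{\pi^2}\Big[\frac{\sin^2(\pi y/2)}{y^2}+\frac{\cos^2(\pi y/2)}{(y-1)^2}\Big]\asymp\frac1{1+y^2}.$$

With $\zeta_1=(t_1,f_1)$, take $\vartheta_0(t,f)=\varphi\big(\frac{t-t_1}a\big)\varphi\big(\frac{f-f_1}a\big)$. Consider the two symbols $\vartheta_0+\theta_1h_1$ with $\theta_1\in\{0,d\}$ and $d\le1$. Both satisfy $\bar E_X\asymp a^2$ and $\|r_X\|_2^2\asymp a^2$. Hence $S_X\lesssim1/s$, and $S_X\le S$ if $C_0$ is large enough.

Condition on the $w_i$ and discard linearly dependent ones. Let $\mathbf b_\zeta$ have the entries $\langle g_\zeta,w_i\rangle$. For $\theta_1=0$, the covariance of $\mathbf z$ is $\boldsymbol\Sigma=\int\vartheta_0(\zeta)\mathbf b_\zeta\mathbf b_\zeta^Hd\zeta\succ\mathbf0$.

Since $a\ge1$, we have $\vartheta_0(\zeta')\asymp\vartheta_0(\zeta)$ whenever $|\zeta'-\zeta|\le1$. Applying (4) to linear combinations of the $w_i$ shows that $\vartheta_0(\zeta)\mathbf b_\zeta\mathbf b_\zeta^H$ is dominated by a universal multiple of $\boldsymbol\Sigma$. Equivalently, $\mathbf b_\zeta^H\boldsymbol\Sigma^{-1}\mathbf b_\zeta\lesssim1/\vartheta_0(\zeta)$. Therefore,

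$$\operatorname{tr}\{\boldsymbol\Sigma^{-1}\mathbf A_1\}\lesssim\int\frac{h_1(\zeta)}{\vartheta_0(\zeta)}\,d\zeta\lesssim a^2 .$$

Furthermore, $h_1\lesssim\vartheta_0$, so the eigenvalues of $\boldsymbol\Sigma^{-1}\mathbf A_1$ are $\lesssim1$. By (F1), the KL divergence is $\lesssim d^2a^2$.

Choose $d$ as a small universal multiple of $1/a$. Then (F2) and (23) show that one of the two processes has NMSE $\gtrsim d^2\asymp s$, whatever the value of $M$.

### 5.3. The Cost of Compression

**Reduction.** Let $q$ be the power of two with $sS/(2C_0)<q\le sS/C_0$, and put $\rho\triangleq\log_2(n'/q)$. For $C_0\ge2^{13}$, we have $n'/q\ge256N/S$. Hence $\rho\ge8$ and $\rho\ge\ell$.

For a power of two $D$ with $q\le D\le n'$, partition $\{1,\dots,n'\}$ into $D$ groups of equal size. Choose one position $p_k$ in each group $k$, independently and uniformly. We use $\vartheta_0=0$ and

$$\theta_p=\frac{1_{\{p\le q\}}}q+\frac1{n'}+\sum_{k=1}^Dy_k1_{\{p=p_k\}},\qquad y_k\in\Big[\frac1D,\frac2D\Big]. \tag{25}$$

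The first term makes the process sparse, the second is a flat background, and the third is unknown.

We have $\|\boldsymbol\theta\|_1\le4$ and $1/q\le\|\boldsymbol\theta\|_2^2\le16/q$. By (24), $sS_X\lesssim q$, so $S_X\le S$ for large $C_0$. By (23) and (24), the NMSE is $\gtrsim q\,\mathrm E\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\}$. It thus suffices to find a prior of the form (25) for which

$$\mathrm E\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\}\gtrsim\min\Big\{\frac1q,\frac\rho M\Big\}. \tag{26}$$

Given the $w_i$, the covariance of $\mathbf z$ is $\sum_p\theta_p\mathbf A_p$. The vector $\mathbf z$ lies in the range of $\mathbf A=\sum_p\mathbf A_p$, and we may multiply it by $\mathbf A^{-1/2}$ on this range without losing information. We can therefore assume that

$$\sum_{p=1}^{n'}\mathbf A_p=\mathbf I, \tag{27}$$

in dimension at most $M$. Let $D_1$ be the smallest power of two with $D_1\ge\max\{q,8M/\rho\}$. There are two regimes.

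**Few measurements: $D_1\le q2^{\rho/2}$.** In this regime, the positions cannot be found. We adapt the Gaussian channel argument of Price and Woodruff [18]. Take $D=D_1$ and $y_k=1/D$.

The first term of (25) adds to $\mathbf z$ a Gaussian vector that is independent of the positions. Removing it can only increase the mutual information. By (27), the remaining vector has covariance $\succeq\mathbf I/n'$ given the positions, and covariance $2\mathbf I/n'$ on average. Since the Gaussian distribution maximizes entropy, the mutual information between the positions and $\mathbf z$, given the $w_i$, is at most $M$ bits.

The positions are independent, and each is uniform over at least $2^{\rho/2}$ values. By Fano's inequality, any decoder of the $p_k$ has average error probability at least

$$1-\frac{M/D+1}{\rho/2}\ge\frac34-\frac2\rho\ge\frac12 .$$

Subtract the known terms of (25) from $\hat{\boldsymbol\theta}$, and decode $p_k$ as the position of the largest entry in group $k$. A wrong decision forces a squared error of at least $1/(2D^2)$ in that group. Hence $\mathrm E\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\}\ge1/(4D_1)$, which implies (26).

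**Many measurements: $D_1>q2^{\rho/2}$.** In this regime, the logarithm has a different cause: the measurements cannot be informative about the amplitudes $y_k$ for all values of $D$ at once.

Here $D_1<16M/\rho$. Consider the values $D=q2^i$ with integer $i\in[0,\rho/2]$. There are more than $\rho/2$ of them, and all satisfy $D<16M/\rho$. Define

$$\Xi(D)\triangleq\mathrm E\Big\{\sum_{p=1}^{n'}\ \sum_{\mu\in\operatorname{spec}\mathbf A_p}\min\Big\{\frac D{n'},\frac{n'\mu^2}D\Big\}\Big\},$$

where eigenvalues are counted with multiplicity and the expectation is over the $w_i$.

For fixed $\mu$, the sum of the minimum over all powers of two $D$ is at most $4\mu$. Indeed, the terms with $D\le n'\mu$ and those with $D>n'\mu$ form two geometric series, each bounded by $2\mu$. By (27), all the eigenvalues together sum to at most $M$. Thus $\sum_D\Xi(D)\le4M$, and one of the values considered satisfies

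$$\Xi(D)\le\frac{8M}\rho. \tag{28}$$

Fix this $D$; it depends on the distribution of the $w_i$ but not on their realization. Put $d^2=\rho D/(16M)<1$, and let the $y_k$ be independent and uniform on $\{1/D,(1+d)/D\}$.

To estimate $y_k$, grant the estimator all positions and all other amplitudes. With $p=p_k$, the two possible covariance matrices are $\boldsymbol\Sigma$ and $\boldsymbol\Sigma+\mathbf B$, where

$$\mathbf B=\frac dD\mathbf A_p,\qquad\boldsymbol\Sigma\succeq\frac{\mathbf I}{n'}+\frac{\mathbf A_p}D .$$

By monotonicity of eigenvalues, the ordered $\eta_k$ in (F1) are bounded by the numbers

$$\frac{d\,\mu/D}{1/n'+\mu/D}\le d\min\Big\{1,\frac{n'\mu}D\Big\},\qquad\mu\in\operatorname{spec}\mathbf A_p .$$

Now let the group index $k$ be uniformly random, and regard it as part of the side information. Then $p_k$ is uniform on $\{1,\dots,n'\}$. By (F1) and (28), the average KL divergence is at most

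$$\frac{d^2}{2n'}\,\mathrm E\Big\{\sum_p\sum_\mu\min\Big\{1,\Big(\frac{n'\mu}D\Big)^2\Big\}\Big\}=\frac{d^2\,\Xi(D)}{2D}\le\frac14 .$$

Applying (F2) and summing over the $D$ groups, we obtain

$$\mathrm E\{\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\}\ge D\cdot\frac{(d/D)^2}{16}=\frac\rho{256M}.$$

This proves (26) in the second regime as well.

The worst-case NMSE is therefore $\gtrsim\min\{1,q\rho/M\}\gtrsim\min\{1,sS\ell/M\}$. Together with Section 5.2, this completes the proof of Theorem 2. $\square$

## 6. CONCLUSION

For Gaussian processes whose EAF is supported in a known rectangle of area $s\le1$, and for $C_0/s\le S\le N$, the minimax NMSE of WVS estimation from $M$ nonadaptive randomized linear measurements has the order (2). Order $S\ln(eN/S)$ measurements attain the error floor $s$, which no larger number of measurements can improve in order. For a fixed target accuracy above the floor, order $sS\ln(eN/S)$ measurements are necessary and sufficient. This is far fewer than the support area $S$ when $s\ln(eN/S)\ll1$.

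The constants in our construction are large and have not been optimized. We have not determined whether one fixed set of measurement functions attains the same rate for all processes. The lower bound does not cover adaptive measurements or the quadratic measurements of [6].
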